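# Exact displacement ranks of formulas in Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula built from square Toeplitz matrices by sums, products and inversions is a Schur complement in an $m\times m$ array of linear combinations of these matrices and the identity. This gives a classical upper bound on its displacement rank. It is shown that the bound is exact when $m$ is minimal, for both usual displacement operators. Equality holds for generic Toeplitz matrices of every order $n>m(2m+1)$ at which the formula can be evaluated on Toeplitz matrices. The value is read off the array, and is $2m-2$, $2m-1$ or $2m$. The proof also shows that a linear pencil evaluated at generic Toeplitz matrices attains $n$ times its noncommutative rank, up to an error bounded independently of $n$.

**AMS subject classifications.** 15A03, 15A09, 15A22, 15B05, 47A68.

## 1. Introduction

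In applications, Toeplitz matrices usually enter through a formula. Regularized deconvolution uses $(T^*T+\eta I)^{-1}T^*$, a Wiener filter has the form $T_1(T_1+T_2)^{-1}$, and splitting schemes produce long products and commutators. The result is no longer Toeplitz, and the cost of storing and applying it is governed by its displacement rank [12].

This rank can be bounded one operation at a time, but much is lost in that way. The rules for sums, products and inverses give 6 for the first formula above and 8 for $T_1T_2-T_2T_1$, whereas the generic values for large $n$ are 4 and 6. A better device, due to Chun and Kailath [2], exhibits the formula as a Schur complement in a bordered matrix. Comon [4] derives bounds for products and inverses with these tools. He observes that some of them are too large, and improves one from 5 to 4 by inspecting the bordered matrix. The question studied here is whether such an inspection always suffices: *does some bordering give the exact displacement rank of every formula, or do Toeplitz matrices produce cancellations that no bordering reveals?*

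Later work has mainly supplied further upper bounds. Heinig and Hellinger [10] treat pseudo-inverses. Kressner and Luce [13, Theorems 3.6 and 3.7] obtain $2k$ for a polynomial and $2k+1$ for a rational function of degree $k$ in one Toeplitz matrix. To our knowledge, the exact value for general formulas has not been determined. The difficulty is the lower bound. Toeplitz matrices have only $2n-1$ parameters and are not closed under direct sums. They also obey special relations; for instance, $T_1T_2-T_2T_1$ is always singular when $n$ is odd.

It is shown below that a smallest bordering is exact for generic Toeplitz matrices of large order, whenever the formula can be evaluated on them. The key is a result on block Toeplitz matrices whose blocks lie in a prescribed space. Earlier results of this kind concern particular spaces: exterior multiplication, treated by Landsberg (see [5, Proposition 4.6]), and zero patterns in the block triangular case [15].

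Section 2 fixes the definitions and recalls the upper bound. Block Toeplitz matrices are studied in section 3. The main theorem is proved in section 4, and section 5 draws its consequences.

## 2. Definitions and upper bounds

All matrices are complex. Let $S$ be the lower shift and $J$ the reverse identity of order $n$, with rows and columns numbered from 0. A *Toeplitz tuple* is $T=(T_1,\dots,T_g)$ with $T_i=(t_{i,j-l})_{0\le j,l<n}$. A statement holds for *generic* $T$ if it holds outside a proper algebraic subset of the parameters $t_{i,k}$. It then holds for almost all real tuples too.

**Definition 2.1.** The two displacements of a matrix $X$ are
$$\Delta X=SX-XS,\qquad \nabla X=X-SXS^{\mathsf T}.$$
Their ranks are denoted $\delta^\Delta\{X\}$ and $\delta^\nabla\{X\}$. On an array of $n\times n$ blocks, $S$ and $J$ act block by block.

**Definition 2.2.** A *pencil* is $Q=Q_0+\sum_{i=1}^g x_iQ_i$, where the $Q_i:U\to W$ are linear maps of finite-dimensional spaces. Its value at a tuple $X$ of square matrices is $Q(X)=Q_0\otimes I+\sum_i Q_i\otimes X_i$. For subspaces $U_0\subset U$, put
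$$Q[U_0]=Q_0U_0+\dots+Q_gU_0,\qquad \nu(Q)=\max_{U_0}\,(\dim U_0-\dim Q[U_0]).$$
The pencil is *expanding* if $\dim Q[U_0]>\dim U_0$ for every $U_0\ne0$.

The number $\dim U-\nu(Q)$ is the noncommutative rank of $Q$ [8].

**Definition 2.3.** A *bordered pencil* of order $m$ is an $m\times m$ pencil
$$M=A_0+\sum_{i=1}^g x_iA_i=\begin{pmatrix}P&b\\c&d\end{pmatrix},$$
where $P$ has order $m-1$ (and is empty if $m=1$). When $P(X)$ is invertible, put
$$F(X)=d(X)-c(X)P(X)^{-1}b(X).$$
The pencil $M$ is *reduced* if both $\binom Pc$ and $(P\ \ b)^{\mathsf T}$ are expanding.

A *formula* $f$ is obtained from affine forms in $x_1,\dots,x_g$ by linear combinations, products and inversions. It is *defined* at $X$ if all its inversions can be carried out. A bordered pencil *represents* $f$ if $P(X)$ is invertible and $F(X)=f(X)$ wherever $f$ is defined. The next lemma is a form of the linearization and minimization of Cohn and Reutenauer [3].

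**Lemma 2.4.** *Let $f$ contain $k$ products and inversions in all, and be defined at some matrix tuple. Then $f$ is represented by a pencil of order at most $k+1$. Every representing pencil of least order is reduced.*

*Proof.* An affine form represents itself, and scalar factors are absorbed in the last row. Sums, products and inverses are represented by
$$\begin{pmatrix}P_1&0&b_1\\0&P_2&b_2\\c_1&c_2&d_1+d_2\end{pmatrix},\quad
\begin{pmatrix}P_1&0&b_1&0\\0&P_2&0&b_2\\0&c_2&1&d_2\\-c_1&0&-d_1&0\end{pmatrix},\quad
\begin{pmatrix}P&b&0\\c&d&1\\0&-1&0\end{pmatrix}.$$
This gives the first claim by induction.

Suppose that $Q=\binom Pc$ is not expanding. Take $U_0\neq0$ such that $W_0=Q[U_0]$ has dimension at most $\dim U_0$, and let $\pi$ delete the last coordinate. Since some $P(X)$ is invertible, $\dim\pi W_0\ge\dim U_0$. Hence $\dim W_0=\dim U_0$, and $\pi$ is injective on $W_0$.

Subtracting a constant combination of the other rows from the last one therefore makes $c$ vanish on $U_0$. Constant changes of basis in the first $m-1$ rows and columns then give
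$$\begin{pmatrix}P_{11}&*&*\\0&P_{22}&b_2\\0&c_2&d\end{pmatrix},$$
with $P_{11}$ of order $\dim U_0$. These operations leave $F$ unchanged, and so does the deletion of the first block row and column. The order was thus not least. The argument for $(P\ \ b)$ is symmetric. ∎

Associate with $M$ the block row $A_{\rm r}=(A_1\ \cdots\ A_g)$ and the block column $A_{\rm c}$ with blocks $A_1,\dots,A_g$. Put $\alpha=\operatorname{rank}A_{\rm r}$, $\beta=\operatorname{rank}A_{\rm c}$, $\mathcal N=\ker A_{\rm c}$, and
$$\rho^\Delta=\alpha+\beta,\qquad \rho^\nabla=\operatorname{rank}\begin{pmatrix}A_0&A_{\rm r}\\A_{\rm c}&0\end{pmatrix}.\tag{2.1}$$
If $M$ is reduced, then
$$\text{every nonzero vector of }\mathcal N\text{ has a nonzero last coordinate,}\tag{2.2}$$
since otherwise $\binom Pc$ would fail to expand a line. So $\beta\ge m-1$, and likewise $\alpha\ge m-1$. For a reduced pencil it follows that
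$$2m-2\le\rho^\Delta\le\rho^\nabla\le2m.\tag{2.3}$$

**Lemma 2.5.** *For every Toeplitz tuple, $\delta^\Delta\{M(T)\}\le\rho^\Delta$ and $\delta^\nabla\{M(T)\}\le\rho^\nabla$. Both are equalities for generic $T$ if $n>m$.*

*Proof.* Identify $\mathbb C^m\otimes\mathbb C^n$ with the polynomials $\sum_{l<n}v_lz^l$, $v_l\in\mathbb C^m$. Then $M(T)$ is block Toeplitz with blocks $M_k=\sum_it_{i,k}A_i$, plus $A_0$ when $k=0$. The only blocks of its displacements that can be nonzero are
$$\begin{aligned}
&(\Delta M(T))_{0,l-1}=-M_{-l},&&(\Delta M(T))_{j,n-1}=M_{j-n}&&(1\le j,l<n),\\
&(\nabla M(T))_{0,l}=M_{-l},&&(\nabla M(T))_{j,0}=M_j&&(0\le j,l<n).
\end{aligned}\tag{2.4}$$
A block row of matrices $M_k$, $k\ne0$, has its range inside that of $A_{\rm r}$. A block column of them has its row space inside that of $A_{\rm c}$. Moreover, replacing $A_0$ by $M_0$ does not change the rank in (2.1). This proves the bounds.

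At most $m$ of the $A_i$ are needed to span the range of $A_{\rm r}$, or the row space of $A_{\rm c}$. So each of the inclusions is generically an equality when $n-1\ge m$. ∎

The next lemma is the classical Schur complement bound [2, 4, 13], in the form needed later. Put $E=(I-S)^{-1}$ and
$$L=\big(-c(X)P(X)^{-1}\ \ \ I\big),\qquad R=\begin{pmatrix}-P(X)^{-1}b(X)\\I\end{pmatrix}.$$

**Lemma 2.6.** *If $P(X)$ is invertible, then*
$$\Delta F(X)=L\,\Delta M(X)\,R,\qquad E\,\nabla F(X)\,E^{\mathsf T}=L\,\big(E\,\nabla M(X)\,E^{\mathsf T}\big)\,R.$$

*Proof.* We have $M(X)R=\binom0F$ and $LM(X)=(0\ \ F)$. Hence $L(ZM(X)-M(X)N)R=ZF-FN$ for any $Z,N$ acting block by block. Take $Z=N=S$ for the first identity. For the second, use $E(\nabla Y)E^{\mathsf T}=EY-Y(I-E^{\mathsf T})$, which follows from $ES=E-I$. ∎

## 3. Block Toeplitz matrices built on a pencil

In this section $Q:U\to W$ is any pencil with $U\ne0$, and $K=\dim U+\dim W$. Define the symbol
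$$a(z)=Q_0+\sum_it_i(z)Q_i,\qquad t_i(z)=\sum_{|k|<n}t_{i,k}z^k .$$
For $0\le s<n$, let $\mathcal T_s=\mathcal T_s(Q)$ send a polynomial $u\in U[z]$ of degree less than $n+s$ to the coefficients of $z^s,\dots,z^{n-1}$ in $a(z)u(z)$. This is a block Toeplitz matrix with $n-s$ block rows and $n+s$ block columns, and $\mathcal T_0=Q(T)$.

**Theorem 3.1.** *Let $T$ be a generic Toeplitz tuple of order $n$.*

*(i) We have $\;n\,\nu(Q)\le\dim\ker Q(T)\le n\,\nu(Q)+K(K-1)/2$.*

*(ii) If $Q$ is expanding and $n>K(K-1)/2$, then $\mathcal T_1$ is injective.*

The proof uses the known description of such kernels by partial indices [1, 11]. Let $V=U\oplus W$ and
$$G(z)=\begin{pmatrix}z^{-n}I&0\\a(z)&z^nI\end{pmatrix}.$$
The Birkhoff–Grothendieck theorem [9] states that a matrix invertible over $\mathbb C[z,z^{-1}]$, such as $G$, satisfies
$$G\Phi=\Psi\operatorname{diag}(z^{-\kappa_1},\dots,z^{-\kappa_K}).$$
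Here $\kappa_1\ge\dots\ge\kappa_K$ are integers, $\Phi$ is invertible over $\mathbb C[z]$, and $\Psi$ is invertible over $\mathbb C[z^{-1}]$. Denote their columns by $\varphi_j$ and $\psi_j$.

The degree of a Laurent polynomial is its highest exponent. Multiplication by $\Psi^{\pm1}$ preserves the degree of a vector. So the space
$$H_s=\{\varphi\in V[z]:\ \deg G\varphi<s\}$$
has the basis $z^l\varphi_j$, $0\le l<\kappa_j+s$. For $0\le s<n$, the map $(u,w)\mapsto u$ is a bijection from $H_s$ onto $\ker\mathcal T_s$, since $z^nw$ must cancel the terms of $au$ of degree at least $n$. Therefore
$$\dim\ker\mathcal T_s=\sum_j\max(\kappa_j+s,0).\tag{3.1}$$

For $i\ge1$, define $\theta_i:V\to V$ by $\theta_i(u,w)=(0,Q_iu)$. The first lemma shows that a gap among the indices produces an invariant subspace. This idea comes from the Grauert–Mülich theorem on vector bundles [14].

**Lemma 3.2.** *Let $T$ maximize the rank of each of $\mathcal T_0,\dots,\mathcal T_{n-1}$. Let $s\ge0$ be an integer such that no $\kappa_j$ equals $-s$. Then the span $\mathcal F$ over $\mathbb C(z)$ of the $\varphi_j$ with $\kappa_j>-s$ is invariant under every $\theta_i$.*

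*Proof.* Let $\varphi=(u,w)$ be one of these $\varphi_j$, so that $\varphi\in H_s$ and $\deg u<n+s$. We claim that for every integer $k$ there is $\varphi'=(u',w')\in V[z]$ with
$$\deg\,(G\varphi'+z^k\theta_i\varphi)<s.\tag{3.2}$$
It suffices to find $u'$ of degree less than $n+s$ such that $au'+z^kQ_iu$ has no term of degree in $[s,n-1]$. Indeed, $w'$ can then cancel the terms of degree at least $n$.

If $s\ge n$ or $|k|\ge n$, take $u'=0$. Otherwise $t_{i,k}$ is a free parameter. Let $\mathcal T'$ be the derivative of $\mathcal T_s$ with respect to it. Since $u\in\ker\mathcal T_s$, the vector $\mathcal T'u$ lies in the range of $\mathcal T_s$. If it did not, $\mathcal T_s+\varepsilon\mathcal T'$ would have larger rank for small $\varepsilon\ne0$ (this is Flanders' argument [6]). A solution of $\mathcal T_su'=-\mathcal T'u$ proves the claim.

Now take $l$ with $\kappa_l<-s$. The $l$th coordinate of $\Psi^{-1}G\varphi'$ is $z^{-\kappa_l}(\Phi^{-1}\varphi')_l$, which has only terms of degree greater than $s$. By (3.2), the coefficient of $z^s$ in $z^k(\Psi^{-1}\theta_i\varphi)_l$ vanishes. As $k$ is arbitrary, $(\Psi^{-1}\theta_i\varphi)_l=0$.

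No index equals $-s$, so $\theta_i\varphi$ lies in the span of the $\psi_j$ with $\kappa_j>-s$, which is $G\mathcal F$. Finally, $G$ acts on $0\oplus W$ as multiplication by $z^n$. Hence $\theta_i\varphi=z^nG^{-1}\theta_i\varphi\in\mathcal F$. ∎

**Lemma 3.3.** *Let $r\ge1$, and suppose that the span $\mathcal F$ of $\varphi_1,\dots,\varphi_r$ over $\mathbb C(z)$ is invariant under every $\theta_i$. Put $\sigma=\kappa_1+\dots+\kappa_r$. Then $\sigma\le n\,\nu(Q)$. If $Q$ is expanding, then $\sigma\le-n$.*

*Proof.* Factor $G=D_2CD_1\Gamma$, where
$$D_2=\begin{pmatrix}z^{-n}I&0\\0&I\end{pmatrix},\quad C=\begin{pmatrix}I&0\\Q_0&I\end{pmatrix},\quad D_1=\begin{pmatrix}I&0\\0&z^nI\end{pmatrix},\quad\Gamma=I+z^{-n}\sum_it_i(z)\theta_i.$$
Let these matrices act on the exterior power $\Lambda^rV$, and put $\omega=\varphi_1\wedge\dots\wedge\varphi_r$. The matrix $\Gamma$ is unipotent and preserves $\mathcal F$, so $\Gamma\omega=\omega$. Thus $D_2CD_1\omega=z^{-\sigma}\psi_1\wedge\dots\wedge\psi_r$, and
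$$\deg D_2CD_1\omega\le-\sigma.\tag{3.3}$$

Let $z^e\Omega$ be the lowest term of $D_1\omega$. Since $D_1\theta_i=z^n\theta_iD_1$, the vector $D_1\omega$ represents, for all but finitely many $z$, an $r$-dimensional subspace of $V$ invariant under the $\theta_i$. Such subspaces form a closed subset of the Grassmannian. Letting $z\to0$ shows that $\Omega$ represents an invariant subspace $Y\subset V$ of dimension $r$.

Call $\Lambda^pU\otimes\Lambda^{r-p}W$ the component of type $p$ of $\Lambda^rV$. If an $r$-dimensional subspace meets $U$ in dimension $p$, its representing vector has a nonzero component of type $p$. This is seen by extending a basis of the intersection. Put
$$p_1=\dim(Y\cap U),\qquad p_2=\dim(CY\cap U).$$
The matrix $D_1$ multiplies type $p$ by $z^{n(r-p)}$, and $\omega$ is a polynomial. Hence $e\ge n(r-p_1)$. The matrix $D_2$ multiplies type $p$ by $z^{-np}$, so $D_2CD_1\omega$ has a nonzero term of degree $e-np_2$. By (3.3),
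$$\sigma\le np_2-e\le n(p_1+p_2-r).$$

Now define
$$U_1=\{u:(u,0)\in Y\},\quad U_2=\{u:(u,-Q_0u)\in Y\},\quad W_0=\{w:(0,w)\in Y\}.$$
Let $U_0=U_1\cap U_2$, and let $U_3\supset U_1+U_2$ be the projection of $Y$ on $U$. Then $p_1+p_2=\dim U_1+\dim U_2\le\dim U_0+\dim U_3$, and $r=\dim U_3+\dim W_0$. Therefore
$$\sigma\le n(\dim U_0-\dim W_0).$$
Invariance gives $Q_iU_3\subset W_0$ for $i\ge1$, and the definition of $U_0$ gives $Q_0U_0\subset W_0$. So $Q[U_0]\subset W_0$, which proves the first bound.

Suppose that $Q$ is expanding. If $U_0\ne0$, then $\dim W_0>\dim U_0$. If $U_0=0$, the same holds. Indeed, $W_0=0$ would make $U_3$ a nonzero space annihilated by $Q_1,\dots,Q_g$, and such a space is not expanded. Hence $\sigma\le-n$. ∎

*Proof of Theorem 3.1.* A generic $T$ maximizes the rank of every $\mathcal T_s$.

(i) The matrix $Q(T)$ maps $U_0\otimes\mathbb C^n$ into $Q[U_0]\otimes\mathbb C^n$, which gives the lower bound. For the upper bound, we may assume by (3.1) that $\kappa_1>0$. Let $s\ge0$ be the least integer such that no index equals $-s$, and let $\sigma$ be the sum of the indices greater than $-s$. The indices in $(-s,0]$ take every integer value in that interval. Their absolute values thus add up to at most $0+1+\dots+(K-1)$. By (3.1) and the two lemmas,
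$$\dim\ker Q(T)\le\sigma+K(K-1)/2\le n\,\nu(Q)+K(K-1)/2.$$

(ii) If $\mathcal T_1$ is not injective, then $\kappa_1\ge0$. Let $s\ge1$ be the least integer such that no index equals $-s$, and define $\sigma$ as before. At most $K-1$ indices lie in $(-s,0)$, and they take every integer value there. Hence $\sigma\ge-K(K-1)/2>-n$, contrary to the two lemmas. ∎

## 4. Displacement of Schur complements

The main result can now be stated.

**Theorem 4.1.** *Let $M$ be a reduced pencil of order $m$. For every Toeplitz tuple with $P(T)$ invertible,*
$$\delta^\Delta\{F(T)\}\le\rho^\Delta,\qquad\delta^\nabla\{F(T)\}\le\rho^\nabla.$$
*If $n>m(2m+1)$ and $P(T)$ is invertible for at least one Toeplitz tuple of order $n$, then both inequalities are equalities for generic $T$ of that order.*

By Lemma 2.4, this gives the generic displacement ranks of a formula at every large order where it is defined on some Toeplitz tuple. A formula defined at a scalar point is defined at all orders. A formula defined at a Toeplitz tuple of order $n_0$ is defined at all multiples of $n_0$, since $T_i\otimes I_k$ is Toeplitz.

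One more lemma is needed. From now on $Q=\binom Pc$, and $\mathcal T=\mathcal T_1(M)$.

**Lemma 4.2.** *Let $M$ be reduced, $n>m(2m+1)$, and $T$ generic. Let $u\in\ker\mathcal T$ have its last coordinate in the span of $1$ and $z^n$. Then $u=y+y'z^n$ with $y,y'\in\mathcal N$.*

*Proof.* Suppose first that $\mathcal N\ne0$. For $y\in\mathcal N$, the symbol of $M$ sends $y$ to the constant $A_0y$, so $y$ and $yz^n$ belong to $\ker\mathcal T$. By (2.2), subtracting such vectors from $u$ annihilates its last coordinate. If $m=1$, nothing remains. Otherwise the remainder lies in $\ker\mathcal T_1(Q)$, which is zero by Theorem 3.1(ii) with $K=2m-1$.

Suppose now that $\mathcal N=0$. Append the constant row $(0,\dots,0,1)$ to $M$, and call the resulting $(m+1)\times m$ pencil $\tilde Q$. The hypotheses say that $\mathcal T_1(\tilde Q)u=0$. By Theorem 3.1(ii) with $K=2m+1$, it suffices to show that $\tilde Q$ is expanding.

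Nonzero subspaces of $\mathbb C^{m-1}\oplus0$ are expanded, because $Q$ is expanding. Any other nonzero subspace $U_0$ meets $\mathbb C^{m-1}\oplus0$ in a subspace $U_0'$ of codimension one in $U_0$. Then $\tilde Q[U_0]$ contains a vector whose appended coordinate is nonzero. It also contains, with appended coordinate zero, the space
$$Q[U_0']+A_1U_0+\dots+A_gU_0 .$$
This space has dimension greater than $\dim U_0'$. That follows from expansion if $U_0'\ne0$, and from $\mathcal N=0$ if $U_0'=0$. Hence $\dim\tilde Q[U_0]\ge\dim U_0'+2>\dim U_0$. ∎

*Proof of Theorem 4.1.* The inequalities follow from Lemmas 2.5 and 2.6. Let $D$ be either $\Delta M(T)$ or $E\,\nabla M(T)\,E^{\mathsf T}$. By the same lemmas, it remains to prove that $\operatorname{rank}LDR=\operatorname{rank}D$ for generic $T$. Using a full-rank factorization of $D$, it suffices to show that $L$ is injective on the range of $D$, and that $R^{\mathsf T}$ is injective on the range of $D^{\mathsf T}$.

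The kernel of $L$ is the range of $Q(T)$. It consists of the vectors $M(T)\xi$, where $\xi\in\mathbb C^m[z]$ has degree less than $n$ and last coordinate zero. We show that $\xi=0$ when such a vector lies in the range of $D$.

*The operator $\Delta$.* Let $M(T)\xi=\Delta M(T)\,v$. By (2.4), block rows $1,\dots,n-1$ of this equation read
$$\mathcal T(\xi-z^nv_{n-1})=0 .$$
Lemma 4.2 shows that $\xi$ is a constant vector of $\mathcal N$. Its last coordinate is zero, so $\xi=0$ by (2.2).

*The operator $\nabla$.* Here $(I-S)M(T)\xi=\nabla M(T)\,v$ for some $v$. The same block rows read
$$\mathcal T\big((1-z)\xi-v_0\big)=0 .$$
By Lemma 4.2, $(1-z)\xi-v_0=y+y'z^n$ with $y,y'\in\mathcal N$. The last coordinate of the left side is constant, so $y'=0$ by (2.2). Then $(1-z)\xi$ is constant, and $\xi=0$.

For the assertion on $R^{\mathsf T}$, let $M'$ be the pencil with coefficients $A_i^{\mathsf T}$. It is reduced, and its first $m-1$ columns form $Q'=(P\ \ b)^{\mathsf T}$. The kernel of $R^{\mathsf T}$ is the range of $Q'(T^{\mathsf T})$.

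In the case of $\nabla$, the matrix $D^{\mathsf T}$ equals $E\,\nabla M'(T^{\mathsf T})\,E^{\mathsf T}$, and the argument above applies to $M'$ at $T^{\mathsf T}$. In the case of $\Delta$, the identities $T_i^{\mathsf T}=JT_iJ$ and $S^{\mathsf T}=JSJ$ give
$$D^{\mathsf T}=-J\,\Delta M'(T)\,J,\qquad Q'(T^{\mathsf T})=JQ'(T)J .$$
The argument above then applies to $M'$ at $T$. ∎

## 5. Displacement of various formulas

The regularized inverse of a Toeplitz matrix has displacement rank at most 2 [4]. The first corollary shows that essentially no other nonlinear formula has this property.

**Corollary 5.1.** *Let $f$ be defined at some Toeplitz tuple, and let $\delta$ be the maximum of $\delta^\Delta\{f(T)\}$ over Toeplitz tuples of all orders. Below, $\ell,\ell_1,\ell_2$ are affine forms, $\lambda$ is a scalar, and equalities hold wherever $f$ is defined.*

*(i) If $\delta\le2$, then $f=\ell$ or $f=\lambda+\ell^{-1}$.*

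*(ii) If $\delta=3$, then $f=\ell_1\ell_2^{-1}$ or $f=\ell_2^{-1}\ell_1$.*

*Proof.* Take a reduced pencil representing $f$. Then $\delta=\alpha+\beta$, so $m\le2$ by (2.3). If $m=1$, then $f$ is affine and $\delta\le2$. Let $m=2$, so that $\alpha,\beta\ge1$.

If $\beta=1$, then by (2.2) a multiple of the first column can be added to the second to make $b$ and $d$ constant. This gives $f=(dP-bc)P^{-1}$. The case $\alpha=1$ is symmetric. If $\alpha=\beta=1$, the two operations together make $b,c,d$ constant, and $f=d-bcP^{-1}$. ∎

For polynomials, the answer can be read directly from the coefficients. The pencil used below is the Hankel realization of Fliess [7].

**Corollary 5.2.** *Let $f=\sum_wf_ww$ be a nonconstant polynomial in noncommuting variables. Let $h$ be the rank of the matrix $(f_{vw})$, indexed by all pairs of words $v,w$. For generic Toeplitz tuples of order $n>(h-1)(2h-1)$,*
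$$\delta^\Delta\{f(T)\}=\delta^\nabla\{f(T)\}=2(h-1).$$

*Proof.* Write every polynomial as $p=p(0)+\sum_ix_i\,\partial_ip$. Let $\mathcal H$ be the span of the polynomials $\sum_wf_{vw}w$ with $v$ nonempty. It contains $1$ and is stable under each $\partial_i$. Its elements have smaller degree than $f$, so its dimension is $m=h-1$.

Choose a basis $p_1,\dots,p_m=1$ of $\mathcal H$ adapted to the filtration by degree, with nonincreasing degrees. Expand the $\partial_ip_j$ and $\partial_if$ in this basis in the relations
$$p_j-p_j(0)p_m-\sum_ix_i\,\partial_ip_j=0\quad(j<m),\qquad f(0)p_m+\sum_ix_i\,\partial_if=f .$$
This gives a pencil with $M\,(p_1,\dots,p_m)^{\mathsf T}=(0,\dots,0,f)^{\mathsf T}$. Its leading block is $P=I+\sum_ix_iP_i$, with every $P_i$ strictly upper triangular. So $M$ represents $f$.

The $\partial_ip_j$ and $\partial_if$ span $\mathcal H$, whence $\beta=m$. No nontrivial combination of $f,p_1,\dots,p_{m-1}$ is constant, whence $\alpha=m$.

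Suppose that $Q$ does not expand some $U_0\ne0$. As in Lemma 2.4, $\pi$ then maps $Q[U_0]$ bijectively onto $U_0$. The $P_i$ therefore preserve $U_0$ and, being strictly triangular, have a common null vector $u\ne0$ in it. Injectivity of $\pi$ on $Q[U_0]$ gives $(u,0)\in\mathcal N$, contrary to $\beta=m$. The same argument for rows uses $\alpha=m$. Thus $M$ is reduced, and Theorem 4.1 applies with $\rho^\Delta=\rho^\nabla=2m$. ∎

In the next three examples, $T$ is generic and $n>m(2m+1)$.

**Example 5.3.** The product $T_1\cdots T_k$ has $h=k+1$ and displacement rank $2k$. The commutator has $h=4$ and displacement rank 6. The sum of the $k!$ products of $T_1,\dots,T_k$ in all orders has $h=2^k$. Its displacement rank is $2^{k+1}-2$, whereas the termwise bound is $2k\cdot k!$.

**Example 5.4.** Let $r(x)=d+c(xI-A)^{-1}b$ be a minimal realization of degree $k$. The pencil $\left(\begin{smallmatrix}xI-A&b\\-c&d\end{smallmatrix}\right)$ is reduced, because its two expansion conditions are observability and controllability. Hence $\delta^\Delta\{r(T)\}=2k$. Also $\delta^\nabla\{r(T)\}$ is $2k$ if $d=0$, and $2k+1$ otherwise. Together with Corollary 5.2, this shows that both bounds of [13] are attained.

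**Example 5.5.** The formula $(yx+\eta)^{-1}y$ is represented by
$$\begin{pmatrix}-1&x&1\\y&\eta&0\\0&-1&0\end{pmatrix}.$$
For $\eta\ne0$ this pencil is reduced, and $\rho^\Delta=\rho^\nabla=4$. With $^*$ the conjugate transpose, the pairs $(T,T^*)$ are Zariski dense among Toeplitz pairs. So $(T^*T+\eta I)^{-1}T^*$ has both displacement ranks equal to 4 for almost every complex Toeplitz $T$.

The theorem also gives the best constants when the arguments are only close to Toeplitz.

**Corollary 5.6.** *Let $M$ be reduced, with $P$ invertible at some scalar point. For all $X$ with $P(X)$ invertible,*
$$\delta^\Delta\{F(X)\}\le\sum_{i\ge1}\operatorname{rank}(A_i)\,\delta^\Delta\{X_i\}.$$
*Let $k_i\ge1$ be integers, $q=\sum_ik_i\operatorname{rank}A_i$, and $n>(q+1)(2q+3)$. Then some tuple of order $n$ with $\delta^\Delta\{X_i\}\le2k_i$ satisfies $\delta^\Delta\{F(X)\}=2q$.*

*Proof.* The inequality follows from Lemma 2.6 and $\Delta M(X)=\sum_iA_i\otimes\Delta X_i$. After a scalar shift of the variables, we may assume that $P(0)$ is invertible.

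Take $X_i=\sum_{j=1}^{k_i}T_{ij}^{-1}$ with independent Toeplitz matrices $T_{ij}$, so that $\delta^\Delta\{X_i\}\le2k_i$. Choose full-rank factorizations $A_i=B_iC_i$. Let $B$ be the block row of the $B_i$ and $C$ the block column of the $C_i$, each repeated $k_i$ times. Let $\Pi_{ij}$ be the corresponding coordinate projections of $\mathbb C^q$, and $\Theta=\sum x_{ij}\Pi_{ij}$. Then $M(X)$ is the Schur complement of $\Theta$ in
$$\begin{pmatrix}\Theta&-C\\B&A_0\end{pmatrix}$$
evaluated at $(T_{ij})$. Eliminating first the constant block $P(0)$ leaves a bordered pencil $\hat M$ of order $q+1$, with variable part $\Theta\oplus0$ and Schur complement $F(X)$. All pivots are invertible at $T_{ij}=\tau I$ for large $\tau$. Since $\rho^\Delta=2q$ for $\hat M$, it remains to show that $\hat M$ is reduced.

For $u\in\mathbb C^q$, let $\xi(u)\in\mathbb C^{m-1}$ make the first $m-1$ coordinates of $Bu+Q_0\xi(u)$ vanish, and let $\gamma(u)$ be the last coordinate. The coefficients of the first $q$ columns of $\hat M$ send $u$ to $(\Pi_{ij}u,0)$ and to $(-C(\xi(u),0),\gamma(u))$. As $\sum\Pi_{ij}=I$, a subspace $U_0$ that is not expanded has image exactly $U_0\oplus0$. So for $u\in U_0$,
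$$\Pi_{ij}u\in U_0,\qquad C(\xi(u),0)\in U_0,\qquad Bu=-Q_0\xi(u).$$
It follows that
$$Q_i\xi(u)=B\,\Pi_{i1}C(\xi(u),0)\in BU_0=Q_0\,\xi(U_0).$$
Since $Q$ is expanding, $\xi(U_0)=0$, and so $BU_0=0$. Then $B\Pi_{ij}u=0$ for all $i,j$, and $u=0$ because each $B_i$ is injective. The argument for rows is symmetric. ∎

Finally, Theorem 3.1 controls the ordinary rank of a formula.

**Corollary 5.7.** *Let $f$ be represented by a pencil of order $m$, and be nonzero at some tuple of arbitrary matrices. If $f$ is defined at some Toeplitz tuple of order $n$, then $\operatorname{rank}f(T)\ge n-m(2m-1)$ for generic $T$ of that order.*

*Proof.* The kernels of $f(X)$ and $M(X)$ have the same dimension. If $f(X)\ne0$ at order $k$, then $k\,\nu(M)\le\dim\ker M(X)<k$, so $\nu(M)=0$. Apply Theorem 3.1(i) with $K=2m$. ∎

**Example 5.8.** The commutator $Y=T_1T_2-T_2T_1$ satisfies $Y^{\mathsf T}=-JYJ$, and is therefore singular for odd $n$. Some error term is thus necessary in Corollary 5.7 and in Theorem 3.1(i). For unstructured matrices of large order there is none [5].

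## 6. Concluding remarks

For independent Toeplitz matrices of large order, bordering loses nothing once the pencil is reduced. The generic displacement rank of a formula defined on them is then twice the order of its smallest pencil, less at most two.

The threshold $m(2m+1)$ is not claimed to be optimal, and a threshold linear in $m$ may suffice. We do not know whether every formula defined at some matrix tuple is also defined at a Toeplitz tuple, which is why this appears as a hypothesis. Formulas containing pseudo-inverses of singular or rectangular matrices, and arguments constrained to be symmetric or banded, are not covered.

## References

1. V. M. Adukov, *Generalized inversion of block Toeplitz matrices*, Linear Algebra Appl. 274 (1998).
2. J. Chun and T. Kailath, *Displacement structure for Hankel, Vandermonde, and related (derived) matrices*, Linear Algebra Appl. 151 (1991).
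3. P. M. Cohn and C. Reutenauer, *On the construction of the free field*, Internat. J. Algebra Comput. 9 (1999).
4. P. Comon, *Structured matrices and inverses*, in Linear Algebra for Signal Processing, IMA Vol. Math. Appl. 69, Springer, 1995; arXiv:0803.2371.
5. H. Derksen and V. Makam, *On non-commutative rank and tensor rank*, arXiv:1606.06701.
6. H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc. 37 (1962).
7. M. Fliess, *Matrices de Hankel*, J. Math. Pures Appl. 53 (1974).
8. M. Fortin and C. Reutenauer, *Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank*, Sém. Lothar. Combin. 52 (2004).
9. M. Hazewinkel and C. F. Martin, *A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line*, J. Pure Appl. Algebra 25 (1982).
10. G. Heinig and F. Hellinger, *Displacement structure of pseudoinverses*, Linear Algebra Appl. 197/198 (1994).
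11. G. Heinig and K. Rost, *Algebraic Methods for Toeplitz-like Matrices and Operators*, Birkhäuser, 1984.
12. T. Kailath, S.-Y. Kung and M. Morf, *Displacement ranks of matrices and linear equations*, J. Math. Anal. Appl. 68 (1979).
13. D. Kressner and R. Luce, *Fast computation of the matrix exponential for a Toeplitz matrix*, arXiv:1607.01733.
14. C. Okonek, M. Schneider and H. Spindler, *Vector Bundles on Complex Projective Spaces*, Birkhäuser, 1980.
15. G. Reißig, *On the maximum rank of Toeplitz block matrices of blocks of a given pattern*, arXiv:1305.4277.
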